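# The smallest attainable bias in two-sample Mendelian randomization with independent, approximately normal summary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified debiased inverse-variance weighted (mdIVW) estimator lowers the weak-instrument bias from $O(\varphi)$ to $O(\varphi^2)$, where $\varphi$ is the order of its variance. That result assumes exactly normal summary statistics. We keep independence and known variances, but let each SNP-exposure estimate be an average of $n$ sub-Gaussian variables whose law is unknown and may differ between SNPs. Suppose that the $p$ instruments have total strength at least $\Lambda$, and that none carries more than a fraction $1/s$ of the total. Among estimators satisfying a mild second-moment condition, we prove that the minimax relative bias is
$$n^{-1/2}\Lambda^{-3/2}e^{-\Theta(s)}.$$
This holds when $s=1$ or $s\le p/10$, and $s+\log(np)$ is at most a small multiple of $\min(\sqrt\Lambda,\Lambda/\sqrt p)$. In particular, if $s=1$, $\Lambda\asymp n$ and $p\le n$, the order $\varphi^2$ cannot be improved. Under skewed errors the mdIVW estimator itself can miss this order by a factor $\sqrt p$. The upper bound is attained by an explicit estimator that does not use $n$, $\Lambda$ or $s$.

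## 1 Introduction

Mendelian randomization (MR) estimates the causal effect $\beta_0$ of an exposure on an outcome by using single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). In the two-sample summary-data design, one study reports estimates $\hat\gamma_1,\dots,\hat\gamma_p$ of the SNP-exposure effects. A second study reports estimates $\hat\Gamma_1,\dots,\hat\Gamma_p$ of the SNP-outcome effects. Sampling error in the $\hat\gamma_j$ biases the usual inverse-variance weighted (IVW) estimator, and successive corrections have made this bias smaller. This paper determines where such corrections must stop.

The summary statistics are usually modelled as normal, on the grounds that the samples are large [1–5]. We assume instead that the exposure statistics are sample averages, which are only approximately normal. Fix a constant $K\ge1$.

**Assumption 1.** The $2p$ summary statistics are independent. Each $\hat\gamma_j$ has mean $\gamma_j$ and variance $\sigma_{\hat\gamma_j}^2$, and $\hat\Gamma_j\sim N(\beta_0\gamma_j,\sigma_{\hat\Gamma_j}^2)$. The variances are known, and $w_j=\sigma_{\hat\gamma_j}^2/\sigma_{\hat\Gamma_j}^2\in[1/K,K]$.

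**Assumption 2.** For each $j$,
$$\xi_j:=\frac{\hat\gamma_j-\gamma_j}{\sigma_{\hat\gamma_j}}=\frac1{\sqrt n}\sum_{i=1}^n e_{ij},$$
where $e_{1j},\dots,e_{nj}$ are i.i.d. with mean 0, variance 1 and $E\exp(te_{1j})\le\exp(Kt^2)$ for all real $t$. Their law is unknown and may depend on $j$.

Write $\hat\mu_j=\hat\gamma_j/\sigma_{\hat\gamma_j}$, $\mu_j=\gamma_j/\sigma_{\hat\gamma_j}$ and $\hat\nu_j=\hat\Gamma_j/\sigma_{\hat\gamma_j}$, and define
$$\Lambda=\sum_{j=1}^p\mu_j^2,\qquad \kappa=\frac\Lambda p,\qquad \psi=\frac{\Lambda}{\sqrt p},\qquad \varphi=\frac{p+\Lambda}{\Lambda^2},\qquad s=\frac{\Lambda}{\max_j\mu_j^2}.$$
The average strength $\kappa$, the effective sample size $\psi$ and the rate $\varphi$ are those of Su et al. [1]. We call $\Lambda$ the total strength and $s$ the effective number of IVs.

Ye et al. [2] introduced the debiased IVW estimator $\hat\beta_{\rm dIVW}=\hat\theta_1/\hat\theta_2$, where
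$$\hat\theta_1=\sum_jw_j\hat\mu_j\hat\nu_j,\qquad \hat\theta_2=\sum_jU_j,\qquad U_j=w_j(\hat\mu_j^2-1).$$
Xu et al. [3] reduced its bias by penalizing the denominator. Su et al. [1] proposed
$$\hat\beta_{\rm mdIVW}=\frac{\hat\theta_1}{\hat\theta_2}-\frac{\hat\theta_1\hat v_2}{\hat\theta_2^3}+\frac{\hat v_{12}}{\hat\theta_2^2},\qquad \hat v_2=\sum_jw_j^2(4\hat\mu_j^2-2),\quad \hat v_{12}=2\sum_jw_j^2\hat\mu_j\hat\nu_j. \tag{1}$$
By Taylor expansion under normality, they found that the bias falls from $O(\varphi)$ to $O(\varphi^2)$. The dIVW estimator uses only the first two moments of $\xi_j$, whereas the correction in (1) also uses the normal third and fourth moments.

In the normal IV model, exact unbiasedness is impossible when the first stage is unrestricted [6]. It becomes possible, at the price of infinite variance, when a single first-stage effect has known sign [7]. General bias–variance inequalities are given in [8]. These results do not give the least attainable bias under Assumptions 1 and 2, and we know of no earlier bound for it.

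We prove a lower bound for every estimator that satisfies a mild moment condition (Theorem 1). We then construct an estimator that matches it, up to the constant in the exponent, when $\Lambda$ and $\psi$ are large enough (Theorem 2 and Corollary 1). Finally, we show that the mdIVW estimator does not attain the bound (Theorem 3). Proofs are in the appendices.

## 2 Method

A *model* is a choice of $\beta_0$, the $\gamma_j$ and the error laws satisfying Assumptions 1 and 2. The numbers $n$, $p$ and the variances are held fixed. The positive constants $c$ and $C$ may change between occurrences, and $c_0$ is a sufficiently small positive constant. They depend only on $K$ and on the cutoff function fixed in Section 2.2.

### 2.1 A lower bound on the bias

For $s_0\ge1$, let $\mathcal M(\Lambda_0,s_0)$ be the set of models with $\Lambda\ge\Lambda_0$, $s\ge s_0$ and $0<|\beta_0|\le1$. The choice $s_0=1$ places no restriction on how the strength is shared among SNPs.

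We consider any estimator $\tilde\beta$ based on the summary statistics such that
$$E\tilde\beta^2\le(1+\beta_0^2)\,e^{\sqrt{\Lambda_0}}\quad\text{in every model.}\tag{2}$$
Every estimator satisfies (2) after clipping at $\pm e^{\sqrt{\Lambda_0}/2}$. The estimator may depend on $n$, $\Lambda_0$ and $s_0$.

**Theorem 1.** *Suppose that $s_0+\log n\le c_0\sqrt{\Lambda_0}$ and that $\tilde\beta$ satisfies (2).*

*(a) For every $b$ with $|b|\ge e^{-\sqrt{\Lambda_0}}$, there is a model with $\Lambda_0\le\Lambda\le16\Lambda_0$ and $2/3\le\beta_0/b\le2$ in which*
$$|E\tilde\beta-\beta_0|\ge c\,|\beta_0|\,n^{-1/2}\Lambda_0^{-3/2}.$$

*(b) If $p\ge10s_0$, then*
$$\sup_{\mathcal M(\Lambda_0,s_0)}\frac{|E\tilde\beta-\beta_0|}{|\beta_0|}\ge n^{-1/2}\Lambda_0^{-3/2}e^{-Cs_0}.$$

The proof is in Appendix A. Let $A$ and $B$ be independent standardized binomial variables with opposite skewness. An observation $m+A+B$ can be read as a signal $m+B$ with error $A$, or as a signal $m+A$ with error $B$. The two readings give the same data but different averages of the reciprocal signal, which yields (a). This is a two-mixture argument [9], and trading signal for error is familiar from errors-in-variables models [10].

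With several relevant SNPs this argument fails, because the outcome statistics can distinguish the two readings. For (b), we differentiate at $\beta_0=0$ and exchange signal and error for one SNP at a time. Small bias then forces the expected coefficient of each $\hat\nu_j$ to be nearly affine in $\mu_j$. Extrapolating to zero in every coordinate shows that such coefficients cannot remove the bias.

### 2.2 The product-form IVW estimator

When $\hat\theta_2>0$, the dIVW estimator equals $\hat\theta_1\int_0^\infty\prod_ke^{-tU_k}\,dt$. Replace each exponential by $1-tU_k$, omit SNP $j$ from its own weight, and stop the integral at $T$. Independence gives
$$E\sum_jw_j\hat\mu_j\hat\nu_j\int_0^T\prod_{k\ne j}(1-tU_k)\,dt=\beta_0\Big\{1-\prod_k(1-Tw_k\mu_k^2)\Big\}.\tag{3}$$
This identity does not use normality. It combines the leave-one-out principle [11] with the use of independent products to estimate a reciprocal [12].

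The product in (3) can be huge if some SNP has $Tw_k\mu_k^2>2$. We therefore let each SNP switch, as $t$ increases, to the Mills-ratio estimator of a reciprocal normal mean [7,13].

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1/2,\infty)$. Let $M(x)=|x|\{1-\Phi(|x|)\}/\Phi'(x)$, where $\Phi$ is the standard normal distribution function. For $0\le a\le1$, put $u=ax^2$ and
$$\begin{aligned}
g_a(x)&=x\,[\chi(u)+\{u-M(x)\}\chi'(u)],\\
f_a(x)&=(1+a-u)\chi(u)+2a\{u-M(x)\}\chi'(u).
\end{aligned}$$
For $u\le1/4$ these functions are $x$ and $1-a(x^2-1)$, as in (3). For $u\ge1/2$ they vanish. The *product-form IVW* (pfIVW) estimator is
$$\hat\beta_{\rm pfIVW}=\sum_{j=1}^pw_j\hat\nu_j\int_0^Tg_{tw_j}(\hat\mu_j)\prod_{k\ne j}f_{tw_k}(\hat\mu_k)\,dt,\qquad T=\Big(\sum_jw_j^2\Big)^{-1/2}.\tag{4}$$
It requires one univariate integration.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

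*(a) Whenever $\Lambda>0$,*
$$|E\hat\beta_{\rm pfIVW}-\beta_0|\le C|\beta_0|\Big\{n^{-1/2}\Lambda^{-3/2}e^{-c\min(s,\sqrt\Lambda)}+e^{-c\psi}\Big\}.$$

*(b) In every model, ${\rm Var}(\hat\beta_{\rm pfIVW})\le C(1+\beta_0^2)\min(\varphi,1)$ and $E\hat\beta_{\rm pfIVW}^2\le C(1+\beta_0^2)$.*

*(c) If $\beta_0$ is fixed, $\psi\to\infty$ and $s\to\infty$, then $\hat\beta_{\rm pfIVW}-\hat\beta_{\rm dIVW}=o_p(\varphi^{1/2})$.*

The proof is in Appendix B. Part (c) shows that, when no SNP dominates, the bias reduction costs nothing to first order relative to dIVW.

Define the minimax relative bias by
$$R(\Lambda_0,s_0)=\inf_{\tilde\beta\text{ satisfying (2)}}\ \sup_{\mathcal M(\Lambda_0,s_0)}\frac{|E\tilde\beta-\beta_0|}{|\beta_0|}.$$

**Corollary 1.** *Suppose that $s_0=1$ or $1\le s_0\le p/10$, and that $s_0+\log(np)\le c_0\min(\sqrt{\Lambda_0},\Lambda_0/\sqrt p)$. Then*
$$c\,n^{-1/2}\Lambda_0^{-3/2}e^{-Cs_0}\le R(\Lambda_0,s_0)\le C\,n^{-1/2}\Lambda_0^{-3/2}e^{-cs_0}.$$

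For $s_0=1$, with $\kappa$ and $\varphi$ evaluated at $\Lambda_0$, the corollary reads
$$R(\Lambda_0,1)\asymp\varphi^2\,\Big(\frac{\kappa}{1+\kappa}\Big)^2\Big(\frac{\Lambda_0}{n}\Big)^{1/2}.\tag{5}$$
The last two factors measure how far the order $\varphi^2$ can be improved.

In the usual linear model with small per-SNP effects, $\Lambda/n$ is approximately the proportion of exposure variance explained by the IVs. If $\Lambda_0\asymp n$ and $p\le n$, the conditions of the corollary hold for large $n$, and
$$R(\Lambda_0,1)\asymp n^{-2}\asymp\varphi^2 .$$
In this regime, no estimator satisfying (2) has relative bias uniformly $o(\varphi^2)$.

### 2.3 IV selection and balanced horizontal pleiotropy

If SNPs are selected in an independent dataset, Theorem 2 holds conditionally on the selected set. The quantities $p$, $\Lambda$, $s$ and $T$ are then computed from that set.

The proof of Theorem 2 uses only the independence, means and variances of the $\hat\Gamma_j$. The theorem therefore remains true if independent mean-zero pleiotropic effects, with variances at most $K\sigma_{\hat\Gamma_j}^2$, are added to the outcome statistics. Theorem 1 also applies to this larger class of models, which contains the original one.

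## 3 Comparison with the mdIVW estimator

The estimator (1) need not have a mean, because $\hat\theta_2$ can be close to zero. We measure its bias conditionally on $\hat\theta_2\ge\theta_2/2$, where $\theta_2=E\hat\theta_2$. Its Taylor expansion is valid on this event.

Let $N\sim{\rm Bin}(n,1/3)$, and put
$$h=(2n)^{-1/2},\qquad A=h(3N-n).\tag{6}$$
Then $EA=0$, $EA^2=1$ and $EA^3=h$. By Hoeffding's lemma, both $A$ and $-A$ satisfy Assumption 2, and $P(|A|>x)\le2e^{-4x^2/9}$.

**Theorem 3.** *Suppose that Assumption 1 holds, $p\le n$, $w_j=1$ and $\mu_j=\sqrt\kappa\ge1$ for all $j$, and every $\xi_j$ has the law of $A$. As $\Lambda\to\infty$,*
$$E(\hat\beta_{\rm mdIVW}\mid\hat\theta_2\ge\theta_2/2)-\beta_0=\frac{\beta_0}{\Lambda^2}\Big\{(3p-4)\sqrt{\frac{\kappa}{2n}}+O(1)\Big\}.$$

The proof is in Appendix C. If $\Lambda\asymp n$ and $p\to\infty$, the relative bias of mdIVW in this example is of order $\sqrt p\,\varphi^2$. Here $s=p$, so the relative bias of pfIVW is at most $C\varphi^2e^{-c\min(p,\sqrt n)}$. Spreading the same total strength over more SNPs thus increases the effect of skewness on mdIVW, while it drives the bound for pfIVW down exponentially. This does not conflict with [1], where the errors are exactly normal.

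## 4 Discussion

Under the conditions of Corollary 1, approximate normality leaves an unavoidable relative bias of order $n^{-1/2}\Lambda^{-3/2}e^{-\Theta(s)}$. The order $\varphi^2$ obtained by Su et al. [1] is the best possible when $\Lambda\asymp n$, $p\le n$ and the strength may be shared arbitrarily.

The results have the following limits.

- We retain independence across SNPs and known variances. Marginal regressions from a single study satisfy these only approximately.
- The lower bounds let the error law vary between SNPs. A model that ties these laws together may allow smaller bias.
- Theorem 1(a) applies near any fixed nonzero effect, but uses one relevant SNP. Theorem 1(b) allows many, but concerns relative bias at effects near zero.
- The two constants in the exponent of Corollary 1 are not matched.
- We have not compared the estimators numerically.

## Appendix A: Proof of Theorem 1

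Let $A$ be as in (6), and let $B$ be an independent copy of $-A$. Both take values in $h\mathbb Z$. Any SNP not mentioned in a construction has $\mu_j=0$ and a normal error. Since $s_0\ge1$, taking $c_0$ small makes $\Lambda_0$ as large as we need.

### A.1 Proof of part (a)

Choose $m\in h(\mathbb Z+\tfrac12)$ with $2\sqrt{\Lambda_0}\le m\le2\sqrt{\Lambda_0}+1$. Consider two mixtures of models:

- In mixture I, $\mu_1$ is drawn as $m+B$, and $\xi_1$ has the law of $A$.
- In mixture II, $\mu_1$ is drawn as $m+A$, and $\xi_1$ has the law of $B$.

In both, set $\beta_0=bm/\mu_1$, which is defined because $|\mu_1|\ge h/2$. Under either mixture, $\hat\mu_1$ has the law of $m+A+B$, and $\hat\nu_1\sim N(bm,1/w_1)$ is independent of it. Hence $\tilde\beta$ has the same mean under both.

Call a model *central* if $|\mu_1-m|\le m/2$. Central models satisfy the restrictions in (a). Let $\epsilon$ be the largest absolute bias among them.

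By (2), the noncentral models contribute at most
$$\eta=2e^{-m^2/9}\,e^{\sqrt{\Lambda_0}/2}\,(1+2|b|m/h)$$
in absolute value to each mixture mean. Equating the two means gives
$$2\epsilon+2\eta\ge|b|\,m\,J,\qquad J=E\Big[\frac1{m-A}-\frac1{m+A};\ |A|\le\frac m2\Big].\tag{7}$$

We have
$$J=2\int_0^\infty e^{-tm}E[\sinh(tA);|A|\le m/2]\,dt.$$
The range $t>1$ contributes $O(e^{-m/2})$. On $t\le1$, removing the restriction on $A$ changes the integral by $O(e^{-m^2/18})$.

Each summand of $A$ equals $2h$ with probability $1/3$ and $-h$ otherwise, so all its moments are nonnegative. The same is then true of $A$, and so $E\sinh(tA)\ge t^3h/6$ for $t\ge0$. Since $h\ge e^{-c_0m}/\sqrt2$,
$$J\ge\frac h3\int_0^1t^3e^{-tm}\,dt-Ce^{-m/2}\ge\frac h{m^4}.$$
Also $\eta\le|b|e^{Cm-m^2/9}\le|b|h/(4m^3)$. Thus (7) gives $\epsilon\ge|b|h/(4m^3)$, which proves (a). ∎

### A.2 Exchanging signal and error for one SNP

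Put $\delta=3h$.

**Lemma 1.** *Let $m\ge1$ be a multiple of $\delta$, let $\mathcal G=\delta\mathbb Z\cap[2m,4m]$, and let $f$ be any real function. Suppose that*
$$|E(A-B)f(a+A+B)|\le\epsilon\quad\text{for all }a\in\mathcal G.$$
*Then there are numbers $\alpha_0,\alpha_1$ such that*
$$|E(a+B)f(a+A+B)-\alpha_0a-\alpha_1(a^2+1)|\le Cm^3\epsilon/h\quad\text{for all }a\in\mathcal G.$$

*Proof.* Write $A=A'+x$ and $B=B'+y$, where $x$ and $y$ are the last of the $n$ summands. Put $F(z)=Ef(z+A'+B')$. The pair $(x,y)$ takes the values
$$(2h,h),\quad(-h,-2h),\quad(2h,-2h),\quad(-h,h)$$
with probabilities $2/9$, $2/9$, $1/9$ and $4/9$. By exchangeability of the summands and $n=1/(2h^2)$,
$$E(A-B)f(a+A+B)=nE(x-y)F(a+x+y)=h\,\frac{F(a+\delta)-2F(a)+F(a-\delta)}{\delta^2}.$$

Write $F(z)=\alpha_0+\alpha_1z+F_1(z)$, with $F_1(2m-\delta)=F_1(2m)=0$. Sum the second differences twice, over at most $3m/\delta$ steps each time. On $\delta\mathbb Z\cap[2m-\delta,4m+\delta]$, the increments of $F_1$ are then at most $3m\delta\epsilon/h$ in absolute value, and $|F_1|\le9m^2\epsilon/h$.

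Exchangeability also gives
$$E(a+B)f(a+A+B)=E(a+ny)F(a+x+y).$$
The affine part of $F$ contributes $\alpha_0a+\alpha_1(a^2+1)$, because $nEy^2=1$. Since $Ey=0$, the remainder is
$$aEF_1(a+x+y)+nE\,y\{F_1(a+x+y)-F_1(a)\}.$$
As $|y|\le2h$ and $nh\delta=3/2$, its absolute value is at most $(36m^3+9m)\epsilon/h$. ∎

### A.3 Proof of part (b)

Let $\epsilon$ be the supremum in (b), which we may assume is finite. Put $r=\lceil9s_0\rceil\le p$. Choose a multiple $m$ of $\delta$ with $\sqrt{\Lambda_0/r}\le m\le2\sqrt{\Lambda_0/r}$. Then
$$m^2\ge\sqrt{\Lambda_0}/(10c_0).\tag{8}$$
Only the first $r$ SNPs will be relevant.

**The slope at $\beta_0=0$.** When $\beta_0=0$, the data other than $(\hat\mu_1,\dots,\hat\mu_r)$ are independent of that vector and have a fixed law. Hence
$$q_j(x)=w_jE_{\beta_0=0}\{\tilde\beta\,\hat\nu_j\mid(\hat\mu_1,\dots,\hat\mu_r)=x\}$$
does not depend on the model. By (2), we may differentiate the normal likelihood of the $\hat\nu_j$ under the expectation. This gives
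$$D:=\frac{\partial E\tilde\beta}{\partial\beta_0}\Big|_{\beta_0=0}=\sum_{j=1}^r\mu_j\,Eq_j(\hat\mu_1,\dots,\hat\mu_r).$$
The Cauchy–Schwarz inequality gives $|D|\le(K\Lambda)^{1/2}e^{\sqrt{\Lambda_0}/2}$. If $\Lambda\ge\Lambda_0$ and $s\ge s_0$, letting $\beta_0\to0$ in $|E\tilde\beta-\beta_0|\le\epsilon|\beta_0|$ gives $|D-1|\le\epsilon$.

**The mixtures.** Let $(A_j,B_j)$, $j\le r$, be independent copies of $(A,B)$, and let $\mathbf a\in\mathcal G^r$. In mixture 0, each $\mu_j$ is drawn as $a_j+B_j$, and $\xi_j$ has the law of $A_j$. Mixture $k$, for $1\le k\le r$, is the same except that $A_k$ and $B_k$ exchange roles.

Let $D_k(\mathbf a)$ be the average of $D$ under mixture $k$. Then
$$D_0(\mathbf a)=\sum_{j=1}^rE(a_j+B_j)\,q_j(\mathbf a+\mathbf A+\mathbf B),\tag{9}$$
$$D_k(\mathbf a)-D_0(\mathbf a)=E(A_k-B_k)\,q_k(\mathbf a+\mathbf A+\mathbf B).\tag{10}$$

Outside an event of probability $2re^{-m^2/9}$, all of $\mu_1,\dots,\mu_r$ lie in $[3m/2,9m/2]$. In that case $\Lambda\ge\Lambda_0$ and $s\ge r/9\ge s_0$. On the exceptional event, use Cauchy–Schwarz, $E\Lambda\le C\Lambda_0$ and (8). We obtain
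$$|D_k(\mathbf a)-1|\le\epsilon':=\epsilon+e^{-m^2/20},\qquad 0\le k\le r,\quad \mathbf a\in\mathcal G^r.\tag{11}$$

**Extrapolation.** Define
$$(\ell_2,\ell_3,\ell_4)=(6,-8,3)-\frac1{2m^2}(1,-2,1).$$
These weights satisfy
$$\sum_i\ell_i=1,\qquad\sum_i\ell_i\,im=0,\qquad\sum_i\ell_i\{(im)^2+1\}=0,\qquad\sum_i|\ell_i|\le17.$$
For a function $V$ on $\mathcal G^r$, put
$$\mathcal LV=\sum_{\mathbf i\in\{2,3,4\}^r}\ell_{i_1}\cdots\ell_{i_r}V(m\mathbf i).$$
By (11), $|\mathcal LD_0-1|\le17^r\epsilon'$.

Fix $j$ and all coordinates of $\mathbf a$ other than $a_j$. By (10) and (11), Lemma 1 applies, with bound $2\epsilon'$, to $q_j$ averaged over its other arguments. The $j$th term of (9) is therefore within $Cm^3\epsilon'/h$ of $\alpha_0a_j+\alpha_1(a_j^2+1)$, where $\alpha_0$ and $\alpha_1$ do not depend on $a_j$. The functional $\mathcal L$ annihilates such a function. Hence
$$|\mathcal LD_0|\le Cr17^rm^3\epsilon'/h.$$

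The two bounds on $\mathcal LD_0$ imply
$$\epsilon'\ge\frac{ch}{r17^rm^3}\ge2n^{-1/2}\Lambda_0^{-3/2}e^{-Cs_0},$$
with $C$ independent of $c_0$. By (8) and the hypothesis of the theorem, $e^{-m^2/20}$ is at most half of the right side when $c_0$ is small. This proves (b). ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Write $\|\cdot\|$ for the $L^2$ norm and ${\rm sd}$ for the standard deviation.

### B.1 Bounds for one SNP

With $u=ax^2$, define
$$H_a(x)=ax\chi(u)+\{1-\chi(u)\}M(x)/x.$$
Since $\{M(x)/x\}'=M(x)-1$ for $x\neq0$, direct differentiation gives $g_a=\partial_aH_a$ and $f_a=1-xH_a+H_a'$. Therefore
$$f_0=1,\qquad\partial_af_a(x)=-\{xg_a(x)-g_a'(x)\}.\tag{12}$$

The representation $M(x)=\int_0^\infty e^{-y-y^2/(2x^2)}dy$ shows that $|M^{(k)}(x)|\le C|x|^{-k}$ for $k\le2$ and $|x|\ge1/2$. On the support of $\chi'(u)$ we have $|x|\asymp a^{-1/2}$ and $|x|\ge1/2$. It follows that
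$$|f_a|\le C,\quad|f_a'|\le Ca|x|,\quad|g_a|\le C|x|,\quad|g_a'|\le C,\quad|g_a''|\le C\sqrt a\,\mathbf 1\{\tfrac14\le u\le\tfrac12\}.\tag{13}$$

**Lemma 2.** *Let $x=\mu+\xi$, with $\xi$ as in Assumption 2, and let $0<a\le1$. Write $f=f_a(x)$ and $g=g_a(x)$. There are constants $c_1,C_1>0$ such that, with $\rho=\exp(C_1a^2-c_1a\mu^2)$:*

*(i) $\|f\|\le\rho$.*

*(ii) $\|g\|\le C(1+|\mu|)\rho$, ${\rm sd}(g)\le C\rho$, ${\rm sd}(f)\le Ca(1+|\mu|)\rho$ and $|Efg|\le C(|\mu|+a)\rho^2$.*

*(iii) $|E\{\xi g_a(x)-g_a'(x)\}|\le Cn^{-1/2}\sqrt a\,\rho\,[\mathbf 1\{a\mu^2>1/16\}+e^{-c/a}]$.*

*Proof.* Assumption 2 gives $P(|\xi|>y)\le2e^{-y^2/(4K)}$. Let $L_0\ge2$ be a large constant. We prove (i) and (ii) in three cases.

*Case 1: $a\mu^2\le1/16$.* Here $P(u>1/4)\le2e^{-c/a}$. Since ${\rm Var}(x^2)\le C(1+\mu^2)$,
$$Ef^2\le(1-a\mu^2)^2+Ca^2(1+\mu^2)+Ce^{-c/a}\le1-a\mu^2+Ca^2 .$$
The last step uses $Ca^2\mu^2\le(a\mu^2)^2+C^2a^2/4$. This gives (i). Similarly,
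$$Efg=E\{x-ax(x^2-1)\}+O(a)=O(|\mu|+a).$$
The other bounds in (ii) follow from (13), because $\rho$ is bounded below and ${\rm sd}\{F(x)\}\le\|F(x)-F(\mu)\|$ for any function $F$.

*Case 2: $1/16<a\mu^2\le L_0$.* Here $P(u<1/64)\le2e^{-c/a}$, and $|f|\le63/64+Ca$ when $u\ge1/64$. Thus
$$\|f\|\le\tfrac{63}{64}+Ca\le\tfrac{127}{128}+C'a^2.$$
This gives (i) when $c_1\le1/(128L_0)$ and $C_1$ is large. Again $\rho$ is bounded below. Since $|\mu|\ge1/4$, all of (ii) follows from (13).

*Case 3: $a\mu^2>L_0$.* Now $f=g=0$ unless $|x|\le|\mu|/2$. Hence
$$\|f\|\le Ce^{-\mu^2/(32K)},\qquad\|g\|\le C|\mu|e^{-\mu^2/(32K)}.$$
Since $\mu^{-2}\le a\le1$, these bounds imply (i) and (ii) when $L_0$ is large and $c_1\le1/(64K)$.

For (iii) we use the leave-one-out argument of Stein's method [14]. Write $\xi=\xi'+y$, where $y$ is one of the $n$ summands. Taylor's formula gives
$$E\xi g_a(x)=Eg_a'(\mu+\xi')+n\int_0^1(1-v)\,E\{y^3g_a''(\mu+\xi'+vy)\}\,dv,$$
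$$Eg_a'(x)=Eg_a'(\mu+\xi')+\int_0^1E\{y\,g_a''(\mu+\xi'+vy)\}\,dv.$$
By Cauchy–Schwarz, the difference is at most $Cn^{-1/2}\sup_{0\le v\le1}\|g_a''(\mu+\xi'+vy)\|$ in absolute value. The variable $\xi'+vy$ obeys the same tail bound as $\xi$. By (13), the norm is at most $C\sqrt a$ times $e^{-c/a}$, $1$ or $e^{-\mu^2/(32K)}$ in the three cases. This proves (iii). ∎

From now on, let $a_j=tw_j$, and let $f_j$, $g_j$ and $\rho_j$ be the corresponding quantities for SNP $j$. For $t\le T$ we have $\sum_ja_j^2\le1$, so
$$\prod_j\rho_j\le Ce^{-ct\Lambda}.\tag{14}$$
Also $1/(K\sqrt p)\le T\le K/\sqrt p$.

### B.2 Bias of the pfIVW estimator

Put $F_j(t)=Ef_j$ and $d_j(t)=E\{\xi_jg_j-g_{a_j}'(\hat\mu_j)\}$. By (12), $w_j\mu_jEg_j=-F_j'-w_jd_j$. Independence and the product rule give the exact formula
$$E\hat\beta_{\rm pfIVW}=\beta_0\Big\{1-\prod_jF_j(T)-\int_0^T\sum_jw_jd_j(t)\prod_{k\ne j}F_k(t)\,dt\Big\}.\tag{15}$$

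By Lemma 2(i) and (14), $|\prod_jF_j(T)|\le Ce^{-c\psi}$. By Lemma 2(iii), the integral is at most
$$Cn^{-1/2}\int_0^T\sqrt t\,e^{-ct\Lambda}\big[\#\{j:tw_j\mu_j^2>1/16\}+pe^{-c/t}\big]\,dt$$
in absolute value.

The count is at most $16Kt\Lambda$, and it is zero unless $t\Lambda>s/(16K)$. Its contribution to the last integral is therefore at most $C\Lambda^{-3/2}e^{-cs}$.

For the other term, use $p\le K^2/t^2$ and $t\Lambda+1/t\ge2\sqrt\Lambda$. Its contribution is at most $Ce^{-c\sqrt\Lambda}$, which is bounded by $C\Lambda^{-3/2}e^{-c\sqrt\Lambda/2}$. This proves (a). ∎

### B.3 Variance of the pfIVW estimator

Write $\hat\beta_{\rm pfIVW}=\sum_j\hat\nu_jG_j$, where the $G_j$ depend only on the exposure data. Then
$${\rm Var}(\hat\beta_{\rm pfIVW})=\sum_j{\rm Var}(\hat\nu_j)\,EG_j^2+\beta_0^2\,{\rm Var}\Big(\sum_j\mu_jG_j\Big).\tag{16}$$
Let $\tau=\min(\Lambda^{-1},p^{-1/2})$. It satisfies
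$$(p+\Lambda)\tau^2\le2\min(\varphi,1),\qquad \tau(\Lambda+\sqrt\Lambda)\le2.$$
Lemma 2, (14) and Minkowski's inequality give $\|G_j\|\le C(1+|\mu_j|)\tau$. So the first term of (16) is at most $C(p+\Lambda)\tau^2$.

For a set $I$ of SNPs, put
$$Y_I(t)=\sum_{j\in I}w_j\mu_jg_j\prod_{k\in I\setminus\{j\}}f_k.$$
Expanding the square and using $\sum_j|\mu_j|a_j\le\sqrt\Lambda$, we get
$$EY_I^2\le C\Big[\sum_j\mu_j^2(1+\mu_j^2)+\Big\{\sum_j|\mu_j|(|\mu_j|+a_j)\Big\}^2\Big]\prod_{k\in I}\rho_k^2\le C(\Lambda+\Lambda^2)\prod_{k\in I}\rho_k^2.\tag{17}$$

Let $Y$ correspond to all SNPs, and $Y_{-k}$ to all except $k$. Then $\sum_j\mu_jG_j=\int_0^TY\,dt$, and
$$Y=w_k\mu_kg_k\prod_{l\ne k}f_l+f_kY_{-k}.$$
The Efron–Stein inequality [15] states that ${\rm Var}(Y)\le\sum_kE\,{\rm Var}\{Y\mid(\hat\mu_l)_{l\ne k}\}$ for a square-integrable function of independent variables. With Lemma 2(ii), (14) and (17), it gives
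$${\rm sd}\{Y(t)\}\le Ce^{-ct\Lambda}\big\{\sqrt\Lambda+t\sqrt{p+\Lambda}\,(\Lambda+\sqrt\Lambda)\big\}.$$
The integral of the right side over $[0,T]$ is at most $C\tau\sqrt{p+\Lambda}$. This proves the variance bound.

Finally, (17) gives $|E\hat\beta_{\rm pfIVW}|\le|\beta_0|\int_0^T\|Y\|\,dt\le C|\beta_0|$, which completes (b). ∎

### B.4 Equivalence to the dIVW estimator

Constants here may depend on $\beta_0$. Since $\psi\to\infty$, we have $\Lambda\to\infty$, $\varphi\to0$ and eventually $p\le\Lambda^2$. By (a), the bias is $o(\sqrt\varphi)$.

Fix $L\ge1$, and split the integral in (4) at $t_0=L/\Lambda$, which is eventually below $T$. Call the two parts $I_1$ and $I_2$. Integrating the bounds of B.3 over $[t_0,T]$ gives ${\rm sd}(I_2)\le Ce^{-cL}\sqrt\varphi$.

Let $I_1^\circ$ be the statistic in (3), with $t_0$ in place of $T$. Since $\max_jt_0w_j\mu_j^2\le KL/s\to0$, every SNP falls in Case 1 of Lemma 2 for $t\le t_0$. Thus
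$$P(I_1\ne I_1^\circ)\le2pe^{-c\Lambda/L}\to0.$$
Moreover, $F_j(t_0)-(1-t_0w_j\mu_j^2)$ and $d_j(t)$ are $O(e^{-c\Lambda/L})$, uniformly in $j$ and $t\le t_0$. Comparing (3) and (15) at $t_0$ gives $EI_1-EI_1^\circ=o(\sqrt\varphi)$.

Put
$$S_j=w_j\hat\mu_j\hat\nu_j-\beta_0U_j,\qquad Q(t)=\prod_k(1-tU_k),\qquad Q_j(t)=\prod_{k\ne j}(1-tU_k).$$
Then $ES_j=0$, $ES_j^2+{\rm Var}(U_j)\le C(1+\mu_j^2)$, and
$$I_1^\circ-EI_1^\circ=\int_0^{t_0}\sum_jS_jQ_j(t)\,dt-\beta_0\{Q(t_0)-EQ(t_0)\}.\tag{18}$$
By independence, eventually
$${\rm Var}\,Q(t_0)\le e^{-2t_0\theta_2}\Big[\exp\Big\{2t_0^2\sum_k{\rm Var}(U_k)\Big\}-1\Big]\le CL^2e^{-cL}\varphi.$$
In the same way, ${\rm Var}\,Q_j(t)=O(\varphi)$ uniformly in $j$ and $t\le t_0$.

Let $\tilde Q_j=Q_j-EQ_j$. For $i\ne j$, conditioning on the other SNPs gives
$$E(S_i\tilde Q_iS_j\tilde Q_j)=t^2\,{\rm Cov}(S_i,U_i)\,{\rm Cov}(S_j,U_j)\prod_{k\ne i,j}E(1-tU_k)^2.$$
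Hence $E(\sum_jS_j\tilde Q_j)^2=O\{(p+\Lambda)\varphi\}$. Replacing $Q_j$ by $EQ_j$ in (18) therefore costs $O_p(\varphi)$.

Also $EQ_j(t)=e^{-t\theta_2}\{1+o(1)\}$ uniformly in $j$ and $t\le t_0$, because $\max_kt_0EU_k\to0$. The integral in (18) thus equals
$$(1-e^{-t_0\theta_2})\sum_jS_j/\theta_2+o_p(\sqrt\varphi).$$
Letting $L\to\infty$ shows that $\hat\beta_{\rm pfIVW}-\beta_0=\sum_jS_j/\theta_2+o_p(\sqrt\varphi)$. The dIVW estimator has the same expansion, since $\hat\beta_{\rm dIVW}-\beta_0=\sum_jS_j/\hat\theta_2$ and $\hat\theta_2/\theta_2\to1$ in probability. This proves (c). ∎

### B.5 Proof of Corollary 1

For $s_0=1$, the lower bound is Theorem 1(a) with $b=1/2$. Otherwise it is Theorem 1(b).

By Theorem 2(b), the pfIVW estimator satisfies (2) when $c_0$ is small. Put $\psi_0=\Lambda_0/\sqrt p$. The hypothesis gives
$$n^{1/2}\Lambda_0^{3/2}e^{s_0}=n^{1/2}p^{3/4}\psi_0^{3/2}e^{s_0}\le\psi_0^{3/2}e^{c_0\psi_0}.$$
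For small $c_0$, the term $e^{-c\psi}$ in Theorem 2(a) is therefore at most $Cn^{-1/2}\Lambda_0^{-3/2}e^{-s_0}$. Since $\min(s,\sqrt\Lambda)\ge s_0$ on $\mathcal M(\Lambda_0,s_0)$, the upper bound follows. ∎

## Appendix C: Proof of Theorem 3

When all $w_j=1$, we have $\theta_2=\Lambda$, $\hat v_2=4\hat\theta_2+2p$ and $\hat v_{12}=2\hat\theta_1$. Put
$$x=\frac1\Lambda\sum_j(2\sqrt\kappa\,\xi_j+\xi_j^2-1),\qquad y=\frac1\Lambda\sum_j\sqrt\kappa\,\xi_j,$$
so that $\hat\theta_2=\Lambda(1+x)$. Given the exposure data, the mean of $\hat\beta_{\rm mdIVW}$ is $\beta_0$ times
$$\frac{1+y}{1+x}-\frac2\Lambda\,\frac{1+y}{(1+x)^2}-\frac{2p}{\Lambda^2}\,\frac{1+y}{(1+x)^3}.\tag{19}$$

Since $\kappa\ge1$, the moment inequality for independent centred sums gives $E|x|^k+E|y|^k=O(\Lambda^{-k/2})$ for every fixed $k$. Conditioning on $x\ge-1/2$ therefore changes the mean of any fixed polynomial in $(x,y)$ by $O(\Lambda^{-2})$.

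On that event,
$$\frac{1+y}{1+x}=1+(y-x)(1-x+x^2)+O(|y-x|\,|x|^3).$$
Using $E\xi_j^3=h$, $E\xi_j^4=3+O(1/n)$ and $p\le n$, we find
$$E\,x(x-y)=\frac{p(2\kappa+2+3h\sqrt\kappa)+O(1)}{\Lambda^2},\qquad E\,x^2(x-y)=\frac{4h\sqrt\kappa+O(1)}{\Lambda^2}.$$
The first term of (19) thus has conditional mean
$$1+\frac2\Lambda+\frac{2p}{\Lambda^2}+\frac{(3p-4)h\sqrt\kappa+O(1)}{\Lambda^2}.$$

For $k=2,3$, the ratio $(1+y)/(1+x)^k$ has conditional mean $1+O(1/\Lambda)$. Since $p\le\Lambda$, the other two terms of (19) contribute $-2/\Lambda-2p/\Lambda^2+O(\Lambda^{-2})$. Adding the three terms and substituting $h=(2n)^{-1/2}$ proves the theorem. ∎
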